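\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage[a4paper,margin=2.4cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\cI}{{\mathcal I}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\allowdisplaybreaks

\begin{document}

\title[Dynamic random graphs observed through aggregated degrees]{A staircase lower bound for estimating maximum-entropy dynamic random graphs from aggregated degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $2N$ parameters of the maximum-entropy dynamic random graph on $N$ vertices can be estimated from the degrees and persisting degrees of all vertices at $T$ consecutive times. We ask how far these observations can be compressed. Suppose that only $d$ linear combinations of each kind are recorded, with polynomially bounded integer weights that do not change over time. Let the vertex parameters range over a fixed disc, so that the graph is dense. Fix an integer $r\ge2$ and $\delta>0$, and let $N$ be large and $d^{r-1}\le N^{1-\delta}$. We prove that, for all weights and all estimators, the worst-case mean squared error per vertex is at least $\min\{1,N^{2r-2}/(d^rT)\}$, up to a power of $\log N$. If also $d\ge CN^{1/r}$, and the radius of the disc is a sufficiently small constant, this rate is attained by the margins of an $r$-way classification of the vertices. On such discs, with $d=N^\gamma$, $0<\gamma<1$ and $1/\gamma$ not an integer, the horizon needed for consistent estimation is therefore $N^{(2-\gamma)\lceil1/\gamma\rceil-2+o(1)}$. The exponent jumps at $\gamma=\frac12,\frac13,\ldots$
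\end{abstract}

\maketitle

\section{Introduction}

A network that changes over time is often reported through totals. A statistical office, for instance, may publish the number of ties per sector or per region, but not per firm. Each such report discards much information. The reports are repeated, however, and one may hope that a long record makes up for a coarse one.

We study this exchange for the maximum-entropy dynamic random graph of Clemente, Tessone and Garlaschelli \cite{CTG}, in which every vertex has one parameter for the presence of its edges and one for their persistence. Garlaschelli, Mandjes, Pijpers and Wang \cite{GMPW} observe two time series for each of the $N$ vertices, its degree and its persisting degree. They show that, for fixed $N$, a moment estimator is consistent and asymptotically normal as the horizon $T$ grows. This estimator matches $2N$ time averages to $2N$ unknowns, so at the level of means no series can be spared.

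Our objective is to find how far this result extends when the $N$ pairs of series are replaced by $d\ll N$ pairs of linear aggregates. The weights can be chosen freely, provided that they are polynomially bounded integers and are constant in time. We work in the dense regime, with vertex parameters in a fixed disc. The answer is governed by
\[
T_r:=\frac{N^{2r-2}}{d^{\,r}},\qquad\text{where } r\ge 2 \text{ is such that } d^{\,r-1}\ll N\ll d^{\,r}.
\]
If $d^{r-1}\le N^{1-\delta}$, no weights and no estimator achieve a worst-case mean squared error below $\min\{1,T_r/T\}$, up to logarithmic factors (Theorem~\ref{thm:low}). On a disc of small constant radius, explicit zero-one weights attain this rate with an asymptotically normal estimator (Theorem~\ref{thm:up}). On such a disc the conclusion of \cite{GMPW} thus survives with $O(N^{1/r})$ series, and we know the price up to logarithms.

The rate has a heuristic explanation. The cumulants of order below $r$ of $d$ series supply about $d^{r-1}$ equations, which is too few. In a cumulant of order $r$, one vertex produces a signal of size $N$, while the sampling error is $(N^2/d)^{r/2}/\sqrt T$.

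\medskip

Two lines of earlier work are relevant.

\begin{itemize}
\item[(a)] The first is inference for heterogeneous networks. Guarantees for growing $N$ are known when data on all vertices are available, both in the static $\beta$-model \cite{CDS} and in dynamic models \cite{JLYYY}. At the other extreme, \cite{MW,HMW} estimate a few parameters of a dynamic graph from network-wide counts. Lower bounds for aggregated relational data are proved in \cite{Tseng,DW}. These concern a single graph in which each respondent gives a separate report. We are not aware of an earlier minimax bound for a growing number of vertex parameters observed through a smaller number of time series.

\item[(b)] The second is estimation by higher moments. It is well known in network tomography \cite{Vardi,SM} and array processing \cite{PV} that cumulants can identify more sources than there are measurements, and our estimator uses this idea. Hardness results for many sources in low dimension appear in \cite{ABGRV}. In orbit recovery and other weak-signal models, the first identifying moment determines the sample complexity \cite{BBKNPW,BBE}. There the model is given and the signal strength tends to zero. Here the dimension grows, the observations are dependent and carry no added noise, and the bound must hold for every choice of weights.
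\end{itemize}

Most of the work lies in the lower bound, which faces three difficulties. The aggregates form a hidden Markov process with a growing state space. They are exact integers, so they might reveal arithmetic information that cumulants miss. Finally, the poorly determined directions depend on the unknown parameter. We deal with these by localizing the Fisher information in time, by extracting binomial noise from the graph itself, and by applying a van Trees argument along suitable vector fields. The standard tools involved are credited where they are used.

\medskip

Section~\ref{S2} describes the model and states the results. Section~\ref{S3} constructs the weights and the estimator, and Section~\ref{S4} proves the lower bound. Section~\ref{S5} illustrates the resulting staircase.

\section{Framework and main results}\label{S2}

We first define the graph process, then the observations, and then state the two theorems. Throughout, $|\cdot|$ is the Euclidean norm and $e_i$ is the $i$-th unit vector.

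\subsection{Dynamic random graph.}
For $\vartheta=(\alpha,\beta)\in\R^2$ consider the transfer matrix
\[
\mathsf M(a,a')=\exp\big(-\alpha(a+a')/2-\beta aa'\big),\qquad a,a'\in\{0,1\},
\]
with Perron eigenvalue $\mathsf m$ and eigenvector $\mathsf v$. It defines the transition matrix $\mathsf P_\vartheta(a,a')=\mathsf M(a,a')\mathsf v(a')/(\mathsf m\,\mathsf v(a))$, whose entries are positive and smooth in $\vartheta$.

Vertex $i$ has a parameter $\theta_i=(\alpha_i,\beta_i)$ in a closed disc $\Theta$ with centre $\theta^\circ$ and radius $\varrho>0$. The edge indicators $(A_{ij}(t))_{t\in\Z}$, $i<j$, are independent stationary Markov chains with transition matrices $\mathsf P_{\theta_i+\theta_j}$. We put $A_{ji}=A_{ij}$ and write $G_t$ for the graph at time $t$. This is the stationary model analysed in \cite[Section 3]{GMPW}, where our parameters are denoted by $\bar\alpha_i$ and $\bar\beta_i$.

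We need two simple properties. First,
\begin{equation}\label{eq:inv}
\frac{\mathsf P_\vartheta(1,1)}{\mathsf P_\vartheta(0,0)}=e^{-\alpha-\beta},\qquad
\frac{\mathsf P_\vartheta(0,0)\mathsf P_\vartheta(1,1)}{\mathsf P_\vartheta(0,1)\mathsf P_\vartheta(1,0)}=e^{-\beta},
\end{equation}
so $\vartheta$ is a smooth function of the law of two consecutive states. Second, the nontrivial eigenvalues of the edge chains are bounded in modulus by some $\rho=\rho(\Theta)<1$. The chain $(G_t)$ is reversible, and its eigenvalues are products of edge eigenvalues. Hence, if $f$ depends on the graphs up to time $s$ and $g$ on the graphs from time $t\ge s$ onwards,
\begin{equation}\label{eq:mix}
|\mathrm{Cov}(f,g)|\le\rho^{\,t-s}\sqrt{\mathrm{Var}f\;\mathrm{Var}\,g}.
\end{equation}

\subsection{Observation process.}
The vectors $k(t)$ and $h(t)$ of degrees and persisting degrees have entries
\[
k_i(t)=\sum_{j\ne i}A_{ij}(t),\qquad h_i(t)=\sum_{j\ne i}A_{ij}(t)A_{ij}(t+1).
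\]
A \emph{design} is a known matrix $W\in\Z^{d\times N}$. For $T\ge2$ the data are
\[
\big(Wk(t)\big)_{t=1,\ldots,T},\qquad\big(Wh(t)\big)_{t=1,\ldots,T-1}.
\]
The identity matrix gives the observations of \cite{GMPW}. Some bound on the weights is needed, because the single row $(1,N,\ldots,N^{N-1})$ encodes all degrees. We measure the quality of a design by its minimax risk
\[
\mathscr R(W,T):=\inf_{\hat\theta}\sup_{\theta\in\Theta^N}\frac1N\sum_{i=1}^N\E_\theta|\hat\theta_i-\theta_i|^2 .
\]

\subsection{Main results.}
Recall that $T_r=N^{2r-2}/d^r$.

\begin{theorem}\label{thm:low}
Fix an integer $r\ge2$, numbers $\delta\in(0,1)$ and $b\ge0$, and any disc $\Theta$. There are $c,C,N_0>0$ with the following property. If $N\ge N_0$, $d^{r-1}\le N^{1-\delta}$ and $T\ge2$, then every $W\in\Z^{d\times N}$ with entries at most $N^b$ in absolute value satisfies
\[
\mathscr R(W,T)\ge c\,\min\Big\{1,\ \frac{T_r}{T(\log N)^C}\Big\}.
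\]
The same bound holds for estimating the $\alpha_i$ when the $\beta_i$ are known, and vice versa.
\end{theorem}

\begin{theorem}\label{thm:up}
Fix an integer $r\ge2$ and any centre $\theta^\circ\in\R^2$. There are $\varrho_0,C>0$ with the following property. If $\varrho\le\varrho_0$ and $CN^{1/r}\le d\le N^{1/(r-1)}$, then there are a design $W\in\{0,1\}^{d\times N}$ and an estimator $\hat\theta$ such that, for all $T\ge2$,
\[
\sup_{\theta\in\Theta^N}\frac1N\sum_{i=1}^N\E_\theta|\hat\theta_i-\theta_i|^2\le C\min\Big\{1,\frac{T_r}T\Big\}.
\]
For fixed $N$ and $\theta$ in the interior of $\Theta^N$, the vector $\sqrt T(\hat\theta-\theta)$ converges in distribution to a centred normal vector as $T\to\infty$.
\end{theorem}

\section{A cumulant estimator, and its properties}\label{S3}

In this section we prove Theorem~\ref{thm:up}. We classify the vertices in $r$ ways, so that each vertex is the only one to belong to all of its $r$ classes. The joint cumulant of those $r$ class totals is then dominated by the edges at that vertex. Constants depend only on $r$ and $\theta^\circ$.

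\subsection{Cumulants of one edge.}
For a stationary chain with parameter $\vartheta$, let $\kappa(\vartheta)$ be the tensor of joint cumulants of order $r$ of $(A(t),A(t+1),A(t)A(t+1))$.

\begin{lemma}\label{lem:imm}
The derivative of $\kappa$ is injective at every $\vartheta\in\R^2$.
\end{lemma}

\begin{proof}
Let $c_r(p)$ be the $r$-th cumulant of a Bernoulli$(p)$ variable, so that $c_1=p$ and $c_{r+1}=p(1-p)c_r'$. By Rolle's theorem and induction, $c_r$ has $r$ simple zeros in $[0,1]$. In particular, it shares no zero in $(0,1)$ with $c_{r-1}$.

Let $I_1,\ldots,I_4$ be the indicators of the four values of $(A(t),A(t+1))$, with means $\pi_1,\ldots,\pi_4>0$. Their cumulants of order $r$ are linear functions of $\kappa$. Fix $a$ and put $\varpi_l=\pi_l/(1-\pi_a)$ for $l\ne a$. Differentiating $\log\sum_l\pi_le^{x_l}$ gives, for distinct $a,l,l'$ and with $r$ arguments in each cumulant,
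\begin{gather*}
\cum(I_a,\ldots,I_a)=c_r(\pi_a),\qquad \cum(I_a,\ldots,I_a,I_l)=-\varpi_l\,c_r(\pi_a),\\
\cum(I_a,\ldots,I_a,I_l,I_{l'})=\varpi_l\varpi_{l'}\,(c_{r-1}+c_r)(\pi_a)\qquad(r\ge3).
\end{gather*}
Suppose that a directional derivative of $\kappa$, denoted by a dot, vanishes. If $c_r(\pi_a)\neq0$, the first two identities give $\dot\varpi_l=0$ for all $l\neq a$. If $c_r(\pi_a)=0$, then $r\ge3$, and $\dot\pi_a=0$ because the zero is simple. The third identity then shows that all three products $\varpi_l\varpi_{l'}$ have derivative zero, so again $\dot\varpi_l=0$.

Since $a$ is arbitrary, every ratio $\pi_l/\pi_{l'}$ has derivative zero. Thus $\dot\pi=0$, and the direction is zero by \eqref{eq:inv}.
\end{proof}

Choose a linear map $\Lambda$ such that $\Phi:=\Lambda\kappa:\R^2\to\R^2$ has the identity as its Jacobian at $2\theta^\circ$. Choose $\varrho_0$ such that this Jacobian stays within $1/2$ of the identity, in operator norm, for $|\vartheta-2\theta^\circ|\le2\varrho_0$.

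\subsection{Design and moment equations.}
Let $m=\lfloor d/r\rfloor$. If $C$ is large enough, then $m\ge d/(2r)$, $m^{r-1}\le N$ and $m^r\ge48\cdot2^rN$. In particular $N\ge8$.

Put $s=\lceil N/m^{r-1}\rceil\le m$. Give the vertices distinct labels in $(\Z/m\Z)^r$, using only labels whose coordinate sum lies in $\{0,\ldots,s-1\}$. Write $j\sim_Si$ if the labels of $i$ and $j$ agree on $S\subseteq\{1,\ldots,r\}$. For a nonempty proper subset $S$,
\begin{equation}\label{eq:fib}
\#\{j:j\sim_Si\}\le s\,m^{r-1-\#S}\le2N/m^{\#S}.
\end{equation}
The rows of $W$ are the indicators of the $rm$ sets obtained by fixing one coordinate of the label, completed by zero rows. For every vertex $i$ we then observe
\[
U_{il}(t):=\sum_{j\sim_{\{l\}}i}\big(k_j(t),k_j(t+1),h_j(t)\big),\qquad l=1,\ldots,r,\quad t=1,\ldots,T-1.
\]
Let $\Psi_i(\theta):=\Lambda\cum(U_{i1}(t),\ldots,U_{ir}(t))$. The edge $\{j,j'\}$ enters $U_{il}$ with weight $\mathbf 1\{j\sim_{\{l\}}i\}+\mathbf 1\{j'\sim_{\{l\}}i\}$, and cumulants add over independent edges. Multiplying out the $r$ weights gives
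\begin{equation}\label{eq:Psi}
\Psi_i(\theta)=\sum_{j\ne i}\Phi(\theta_i+\theta_j)+\frac12\sum_{S}\ \sum_{\substack{j\sim_Si,\ j'\sim_{S^c}i\\ j\ne j'}}\Phi(\theta_j+\theta_{j'}),
\end{equation}
where $S$ runs over the nonempty proper subsets. Call the two parts $\Psi_i^{(1)}$ and $\Psi_i^{(2)}$.

For $\theta,\theta'\in\Theta^N$ and $\Delta=\theta-\theta'$, the choice of $\varrho_0$ gives
\[
\big\langle\Delta,\Psi^{(1)}(\theta)-\Psi^{(1)}(\theta')\big\rangle\ge\frac12\sum_{i<j}|\Delta_i+\Delta_j|^2\ge\frac{N-2}2|\Delta|^2 .
\]
Since $\Phi$ is $\frac32$-Lipschitz, \eqref{eq:fib} gives
\[
|\Psi_i^{(2)}(\theta)-\Psi_i^{(2)}(\theta')|\le\frac32\sum_S\frac{2N}{m^{r-\#S}}\sum_{j\sim_Si}|\Delta_j|.
\]
The matrix $(\mathbf 1\{j\sim_Si\})_{i,j}$ has operator norm at most $2N/m^{\#S}$. The Lipschitz constant of $\Psi^{(2)}$ is therefore at most $6\cdot2^rN^2/m^r\le N/8$. We conclude that
\begin{equation}\label{eq:stab}
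|\Psi(\theta)-\Psi(\theta')|\ge\tfrac14N\,|\theta-\theta'|.
\end{equation}

\subsection{Accuracy and asymptotic normality.}
Each $U_{il}(t)$ is a sum of at most $2N^2/m$ independent bounded terms. After centring and division by $N/\sqrt m$, its moments of order at most $2r$ are bounded by a constant. In these units the cumulants of order $r$ are bounded by some $C_0$. By \eqref{eq:mix}, the empirical mixed moments of order at most $r$ have variance $O(1/T)$.

Compute the joint cumulants of the empirical distribution of $(U_{i1}(t),\ldots,U_{ir}(t))$, $t<T$. They do not depend on the centring, since $r\ge2$. Truncate them at $\pm(C_0+1)(N^2/m)^{r/2}$ and apply $\Lambda$ to obtain $\hat\Psi_i$.

A cumulant is a polynomial in the moments. In the rescaled units, the error after truncation is therefore at most a constant times the largest error in a moment. Hence
\[
\E|\hat\Psi_i-\Psi_i(\theta)|^2\le C(N^2/m)^r/T.
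\]
Let $\hat\theta$ minimize $|\Psi(\cdot)-\hat\Psi|$ over $\Theta^N$. By \eqref{eq:stab}, $|\hat\theta-\theta|\le(8/N)|\hat\Psi-\Psi(\theta)|$. Since $\Theta$ is bounded, the risk bound of Theorem~\ref{thm:up} follows.

Now fix $N$ and an interior point $\theta$. The Jacobian of $\Psi$ at $\theta$ is invertible by \eqref{eq:stab}. With probability tending to one, the truncation is inactive and $\hat\theta=\Psi^{-1}(\hat\Psi)$. Asymptotic normality then follows as in \cite{GMPW}, from the central limit theorem for finite Markov chains and the delta method. This proves Theorem~\ref{thm:up}.\qed

\section{The lower bound}\label{S4}

In this section we prove Theorem~\ref{thm:low}. We first construct a prior. We then show that, outside $o(N)$ explicit directions, the Fisher information per vertex is at most about $T/T_r$. Finally we convert this into a bound on the risk.

Constants $c,C$ depend only on $r,\delta,b,\Theta$, and $N$ is large. We write $\tO(x)$ for a quantity bounded by $C(\log N)^Cx$. A quantity is \emph{negligible} if it is $O(N^{-a})$ for every fixed $a$. All bounds are uniform in the design, the horizon, the time and the parameters. We set
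\[
L=\lceil\log^2N\rceil,\qquad q=\lceil N^{\delta/10}\rceil,\qquad\eta=N^{-4r-10},\qquad K=\Big\lceil\frac{6r+12}\delta\Big\rceil,\qquad\epsilon=N^{-3r-6}.
\]

\subsection{Reduction of the design, and the prior.}
We may assume $W\neq0$. Let $w_1,\ldots,w_N$ be its columns. Choose a maximal set $\mathcal D$ of indices for which all subset sums of $(w_l)_{l\in\mathcal D}$ are distinct, that is, a maximal dissociated set \cite{TV}. Its size $D$ satisfies $2^D\le(2N^{b+1}+1)^d$, so $D=\tO(d)$.

By maximality, $w_i=W\bar w_i$ for some $\bar w_i\in\{0,\pm1\}^N$ supported on $\mathcal D$. For $i\in\mathcal D$ we take $\bar w_i=e_i$. The $N\times N$ matrix $\bar W$ with columns $\bar w_i$ has rank $D$ and satisfies $W=W\bar W$ and $\bar W^2=\bar W$. It reveals at least as much as $W$, so from now on the data are those of $\bar W$.

Let $\Pi$ be the orthogonal projection onto the row space of $\bar W$. Then $\bar W\Pi=\bar W$ and $\sum_i|\Pi e_i|^2=D$. The latter identity is a standard tool in lower bounds for linear sketches \cite{ANPW}.

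Let $a_i\in\{0,\pm1\}^M$ list the monomials of degree at most $r-1$ in the $D$ coordinates of $\bar w_i$ indexed by $\mathcal D$. Here $M\le(D+1)^{r-1}=\tO(N^{1-\delta})$. There is a set $\cI$ of at least $N/3$ vertices such that, with $\Gamma_0:=\eta I+\sum_{i\in\cI}a_ia_i^\top$,
\begin{equation}\label{eq:lev}
|\Pi e_i|^2\le2D/N\quad\text{and}\quad a_i^\top\Gamma_0^{-1}a_i\le N^{-\delta/2}\qquad(i\in\cI).
\end{equation}
To see this, start with the at least $N/2$ vertices that satisfy the first inequality. Remove violators of the second one at a time, updating $\Gamma_0$, as in outlier removal \cite{DV}. Each removal multiplies $\det\Gamma_0$ by at most $1-N^{-\delta/2}$. The determinant stays between $\eta^M$ and $(N+1)^M$, so there are only $\tO(MN^{\delta/2})=o(N)$ removals.

Fix any unit vector $\mathsf e\in\R^2$ and put $\theta(\varphi)=\theta^\circ+\varrho\cos(\varphi)\,\mathsf e$. Under our prior, $\theta_i=\theta(\phi_i)$ for $i\in\cI$, where the angles $\phi_i$ are independent and uniform on the circle. For $i\notin\cI$ we set $\theta_i=\theta^\circ$. Define
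\[
\chi(\varphi)=\big(1,(\sqrt2\cos l\varphi,\sqrt2\sin l\varphi)_{l=1,\ldots,q}\big),\qquad v_i=a_i\otimes\chi(\phi_i).
\]
Let $V=V(\phi)$ be the matrix with rows $v_i^\top$, $i\in\cI$. It has $(2q+1)M=o(N)$ columns. Let $\mathcal J(\phi)$ be the Fisher information matrix of the data with respect to $\phi$.

\begin{proposition}\label{prop:F}
For every $\phi$ there is a positive semidefinite matrix $R$ with $\tr R=\tO(N/T_r)$ such that, for all $x\in\R^{\cI}$ with $|x|\le1$,
\[
x^\top\mathcal J(\phi)x\le T\big(x^\top Rx+N^5|V^\top x|+N^{-2r}\big).
\]
\end{proposition}

The proof occupies \S\S\ref{ss:loc}--\ref{ss:fish}, in which $\phi$ and $x$ are fixed.

\subsection{Localization in time.}\label{ss:loc}
For $i\in\cI$, $j\ne i$ and $t\ge2$, put
\[
s_{ij,t}=\partial_{\phi_i}\log\mathsf P_{\theta_i+\theta_j}\big(A_{ij}(t-1),A_{ij}(t)\big).
\]
For $t=1$ use the stationary probability of $A_{ij}(1)$ instead. Let $S_t=\sum_{i\in\cI}x_i\sum_{j\ne i}s_{ij,t}$, so that $\E S_t=0$ and $|S_t|\le CN^{3/2}$. The score of the data in direction $x$ is the conditional expectation of $\sum_{t=1}^TS_t$ given the data.

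Consider the window $[t-L,t+L]$. To an edge trajectory $A$ we attach the following $4L-1$ \emph{features}, indexed by $\lambda\in\cL$:
\begin{align*}
&A(s)A(s+1),&&t-L\le s<t+L,\\
&A(s)-A(s)A(s+1)-\mathbf 1\{s=t-L+1\}\,A(s-1)A(s),&&|s-t|<L.
\end{align*}
Each feature can be raised by one, with all others unchanged, by switching a single interior value $A(s)$ from $0$ to $1$ in a suitable \emph{context} $(A(s-1),A(s+1))$. For the feature of the second kind at $s$, the context is $(0,0)$. For $A(s)A(s+1)$ with $s>t-L$, it is $(0,1)$. For $A(t-L)A(t-L+1)$, switch at $s=t-L+1$ in the context $(1,0)$.

Let $\xi_{ij}\in\{0,\pm1\}^{\cL}$ be the features of the edge $\{i,j\}$, and let $X\in\Z^{N\times\cL}$ have rows $\sum_{j\ne i}\xi_{ij}$. Let $\omega=(G_{t-L},G_{t+L})$. The pair $(\omega,\bar WX)$ determines all observations in the window. Put
\[
f_t=\E[S_t\mid\omega,\bar WX].
\]

Take a residue class of times modulo $2L$, and reveal $(\omega,\bar WX)$ for every window centred in this class. This reveals all the data. The windows are independent given their boundary graphs, so for $t$ in the class the conditional expectation of $S_t$ is $f_t$. By \eqref{eq:mix}, $\E(\sum f_t)^2\le C\sum\E f_t^2$, where the sums run over the times of the class in $[1,T]$. Jensen's inequality, and Cauchy--Schwarz over the $2L$ classes, now give
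\begin{equation}\label{eq:loc}
x^\top\mathcal J(\phi)x\le CL\sum_{t=1}^T\E f_t^2 .
\end{equation}
From here on $t$ is fixed as well.

\subsection{Binomial noise inside the graph.}
We identify a finitely supported signed measure on $\Z^{N\times\cL}$ with its generating function, a Laurent polynomial in variables $z_{i\lambda}$. Products correspond to convolutions. The sum of the absolute values of the coefficients, written $\|\cdot\|$, is submultiplicative.

Given $\omega$, the edges remain independent. Let $P$ be the conditional law of $X$. Write $P=F_{ij}P_{-ij}$, where $F_{ij}$ is the contribution of the edge $\{i,j\}$ and $P_{-ij}$ that of all other edges. For an integer $n$ put
\[
B=\prod_{l=1}^N\prod_{\lambda\in\cL}\Big(\frac{1+z_{l\lambda}^2}2\Big)^n,\qquad B_{ij}=\prod_{\lambda\in\cL}\Big(\frac{1+z_{i\lambda}z_{j\lambda}}2\Big)^n .
\]

\begin{lemma}\label{lem:noise}
One can choose $n\ge cN/L$ such that, outside a set of $\omega$ of negligible probability, every pair $\{i,j\}$ admits a decomposition
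\[
P_{-ij}=P'\,(BB_{ij})^{K+1}+P'',
\]
where $P'$ and $P''$ have nonnegative coefficients and $\|P''\|$ is negligible.
\end{lemma}

\begin{proof}
Identify the vertices with $\Z/N\Z$ and let $p=\lfloor N/20\rfloor$. For every vertex $l$ and $a=1,\ldots,p$, take the closed walk $l,\ l+p+a,\ l+3p+2a,\ l$. The differences $p+a$, $2p+a$ and $3p+2a$ are all distinct and smaller than $N/2$, so these triangles are edge-disjoint.

Add $\lfloor p/10\rfloor$ internally disjoint paths of three edges from $i$ to $j$. Discard the at most $3p/10+1$ triangles that use one of their edges or the edge $\{i,j\}$. Each of the endpoint pairs $(l,l)$ and $(i,j)$ now has at least $cN$ walks, and all walks are edge-disjoint. Distribute the walks of each endpoint pair evenly over the features.

Consider a walk assigned to $\lambda$, and let $s$ be the switching time of $\lambda$. Under the unconditional law, its three edges all have the required context with probability at least $c$. On this event, given all other values of the trajectories, each of the configurations $(0,1,0)$ and $(1,0,1)$ at time $s$ has probability at least some constant $c'>0$. Passing from the first to the second adds one to column $\lambda$ of $X$ at both endpoints, hence two for a closed walk, and changes nothing else in $X$.

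We can thus generate the three values as follows. If the context is right, declare the walk \emph{active} with probability $2c'$. For an active walk, choose between the two configurations by an independent fair coin. Otherwise use the remaining part of the conditional law.

Different walks are active independently. Take $n=\lfloor c''N/L\rfloor$ with $c''$ small. By Chernoff's bound, every endpoint pair has at least $(K+1)n$ active walks for every feature, except with probability $e^{-cN/L}$. Conditioning on everything except the coins, which includes $\omega$, gives the decomposition. Here $\|P''\|$ is the conditional probability of failure given $\omega$. Markov's inequality and a union bound over $\{i,j\}$ finish the proof.
\end{proof}

We call such $\omega$ \emph{good}, and now fix one. Multiplying by $F_{ij}$ shows that $P$ has a decomposition of the same kind, with factor $B^{K+1}$.

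Let $p_l$ be the binomial$(n,\frac12)$ probabilities. Then
\[
\sum_l(\sqrt{p_l}-\sqrt{p_{l-1}})^2\le\sum_l\frac{(p_l-p_{l-1})^2}{p_l+p_{l-1}}=\frac2{n+1}.
\]
Squared Hellinger distance is subadditive over independent coordinates. So if $y$ is a product of at most $D$ factors $z_{l\lambda}^{\pm2}$ with distinct indices, then
\begin{equation}\label{eq:smooth}
\|(y-1)B\|\le3\sqrt{D/n},\qquad\text{and likewise}\qquad\|(z_{i\lambda}z_{j\lambda}-1)B_{ij}\|\le3/\sqrt n .
\end{equation}

\begin{lemma}\label{lem:taylor}
Let $\mathsf R$ be a Laurent polynomial in $y_1,y_2,\ldots$ whose derivatives of order at most $K$ vanish at $(1,1,\ldots)$. Suppose that its exponent vectors have $\ell^1$-norm at most $\Delta$, and that its coefficients have absolute sum $\Sigma$. Substitute monomials in $z$ for the $y_l$. If $H$ is a probability law with $\|(y_l-1)H\|\le\zeta$ for all $l$, then
\[
\|\mathsf RH^{K+1}\|\le\Sigma\,(\Delta\zeta)^{K+1}.
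\]
\end{lemma}

\begin{proof}
Telescope along a shortest lattice path from $0$ to $\nu$. This writes a monomial $y^\nu$ with $|\nu|_1\le\Delta$ as $1$ plus at most $\Delta$ terms $\pm(y_l-1)y^{\nu'}$ with $|\nu'|_1\le\Delta$. Do this $K+1$ times. Then $\mathsf R$ becomes a polynomial of degree at most $K$ in $y-1$, plus terms $(y_{l_0}-1)\cdots(y_{l_K}-1)y^{\nu'}$ whose coefficients have absolute sum at most $\Sigma\Delta^{K+1}$. The polynomial is the Taylor polynomial of $\mathsf R$, so it is zero. In each remaining term, pair every factor $y_l-1$ with one copy of $H$.
\end{proof}

In all our applications $\Sigma$ and $\Delta$ are $\tO(1)$. Moreover $\zeta=\tO(N^{-\delta/2})$, by \eqref{eq:smooth} and $d\le N^{1-\delta}$. By the choice of $K$, the bound of Lemma~\ref{lem:taylor} is then $o(\epsilon)$.

\subsection{Approximate derivatives on the lattice.}
Expansions of lattice distributions in difference operators are classical; see \cite{Roos} for the binomial case. We use truncated logarithms, because they are almost linear in the direction of the shift. Put
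\[
\log_Ky=\sum_{a=1}^K\frac{(-1)^{a-1}}a(y-1)^a,\qquad\ell_{i\lambda}=\tfrac12\log_K(z_{i\lambda}^2),\qquad\ell_\lambda(w)=\sum_{i=1}^Nw(i)\,\ell_{i\lambda}\quad(w\in\R^N).
\]
Note that $\|\ell_{i\lambda}\|\le C$. Let $\bar W_*$ be the push-forward under $X\mapsto\bar WX$. It is a ring homomorphism and does not increase $\|\cdot\|$. The seminorm $\|\mu\|_*:=\|\bar W_*(\mu P)\|$ therefore satisfies $\|\mu\mu'\|_*\le\|\mu\|\,\|\mu'\|_*$.

The next lemma removes the arithmetic of the design. The observer can hardly distinguish the direction $e_i$ from the real vector $\Pi e_i$, which is much shorter for $i\in\cI$. A related passage from integer to real sketches, for discrete Gaussian inputs, is made in \cite{GLWYZ}.

\begin{lemma}\label{lem:proj}
For all $i$ and $\lambda$, both $\|\ell_{i\lambda}-\ell_\lambda(\bar w_i)\|_*$ and $\|\ell_{i\lambda}-\ell_\lambda(\Pi e_i)\|_*$ are at most $N^2\epsilon$.
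\end{lemma}

\begin{proof}
Since $\bar We_i=\bar W\bar w_i$, the monomials $z_{i\lambda}^2$ and $\prod_{l\in\mathcal D}z_{l\lambda}^{2\bar w_i(l)}$ have the same push-forward. Build up the latter product one factor at a time. At each step apply Lemma~\ref{lem:taylor}, with $H=B$, to
\[
\log_K(y_1y_2^{\pm1})-\log_Ky_1\mp\log_Ky_2,
\]
where $y_1$ is the current partial product and $y_2=z_{l\lambda}^2$. With Lemma~\ref{lem:noise} this gives $\|\ell_{i\lambda}-\ell_\lambda(\bar w_i)\|_*\le D\epsilon$.

By linearity, $\|\ell_\lambda(w)-\ell_\lambda(\bar Ww)\|_*\le N^{3/2}\epsilon$ whenever $|w|\le1$. Take $w=\Pi e_i$, for which $\bar Ww=\bar w_i$.
\end{proof}

Write $P[g]$ for the signed measure with density $g$ with respect to $P$.

\begin{lemma}\label{lem:L2}
Let $1\le a\le K$, let $\lambda_1,\ldots,\lambda_a\in\cL$, and let $w^1,\ldots,w^a\in\R^N$ have norm at most one. There is a function $g$ with
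\[
\Big\|P\prod_{l=1}^a\ell_{\lambda_l}(w^l)-P[g]\Big\|\le N\epsilon,\qquad\|g\|_{L^2(P)}\le\prod_{l=1}^a\frac{C|w^l|}{\sqrt n}.
\]
\end{lemma}

\begin{proof}
Take $n$ independent fair signs, of which $Z$ are positive. Let $\sigma_p$ be the average of the products of $p$ distinct signs. For $1\le p\le K$,
\[
\E\sigma_p=0,\qquad\E\sigma_p^2=\binom np^{-1},\qquad\E[\sigma_py^Z]=\Big(\frac{y-1}{y+1}\Big)^p\Big(\frac{1+y}2\Big)^n.
\]
Let $\psi$ be the sum of $\sigma_p/p$ over odd $p\le K$. Then $\E\psi=0$ and $\E\psi^2\le C/n$. Since $\frac12\log y=\operatorname{artanh}\frac{y-1}{y+1}$, we have
\[
\E[\psi y^Z]-\tfrac12\log_K(y)\Big(\frac{1+y}2\Big)^n=\mathsf R(y)\Big(\frac{1+y}2\Big)^{n-K},
\]
where $\mathsf R$ is a fixed polynomial divisible by $(y-1)^{K+1}$. Lemma~\ref{lem:taylor}, applied with a binomial law with $\lfloor(n-K)/(K+1)\rfloor$ trials, bounds the norm of this difference by $\epsilon$.

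Apply this to each of the independent coordinates of $B$, obtaining independent copies $\psi_{i\lambda}$ of $\psi$. For $|w|\le1$, the measure $\ell_\lambda(w)B$ is then within $\sqrt N\epsilon$ of $B$ weighted by $\sum_iw(i)\psi_{i\lambda}$. This weight has $L^2$-norm at most $C|w|/\sqrt n$. In particular, both signed measures have norm at most one.

The main component of $P$ contains $K+1$ independent copies of $B$. Use a separate copy for each of the $a$ factors. Let $g$ be the conditional expectation, given $X$, of the product of the $a$ weights and the indicator of the main component. Independence gives the $L^2$ bound. The error is at most $K\sqrt N\epsilon$ plus a negligible term.
\end{proof}

\subsection{The Fisher information.}\label{ss:fish}
For $i\in\cI$, let $\dot F_{ij}$ be $F_{ij}$ weighted by $s_{ij,t}$. Then $\dot P_i:=\sum_{j\ne i}\dot F_{ij}P_{-ij}$ is the conditional law of $X$ weighted by $\sum_{j\ne i}s_{ij,t}$. We analyse it in four steps.

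\medskip

\noindent(a) \emph{Expansion in cumulants.} Let $\mathsf K_{ij}(u)$, $u\in\R^{\cL}$, be the Taylor polynomial of degree $K$ at zero of
\[
\E[s_{ij,t}\,e^{u\cdot\xi_{ij}}\mid\omega]\,\big/\,\E[e^{u\cdot\xi_{ij}}\mid\omega].
\]
Up to factorials, its coefficients are conditional joint cumulants of $s_{ij,t}$ and at most $K$ features. They are therefore bounded.

Write $\ell_i=(\ell_{i\lambda})_{\lambda\in\cL}$. The difference $\dot F_{ij}-F_{ij}\mathsf K_{ij}(\ell_i+\ell_j)$ is a Laurent polynomial in the variables $z_{i\lambda}^2$ and $z_{i\lambda}z_{j\lambda}$, because $z_{j\lambda}^2=(z_{i\lambda}z_{j\lambda})^2/z_{i\lambda}^2$. Its derivatives of order at most $K$ vanish at $(1,1,\ldots)$, because $\ell_{i\lambda}$ agrees with $\log z_{i\lambda}$ to that order. Lemmas~\ref{lem:noise} and~\ref{lem:taylor}, with $H=BB_{ij}$, give
\begin{equation}\label{eq:exp}
\Big\|\dot P_i-P\sum_{j\ne i}\mathsf K_{ij}(\ell_i+\ell_j)\Big\|\le N\epsilon .
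\end{equation}

\medskip

\noindent(b) \emph{Removal of the boundary conditions.} Define $\mathsf K(\varphi,\theta';u)$ in the same way as $\mathsf K_{ij}(u)$, but for an unconditioned stationary chain with parameter $\theta(\varphi)+\theta'$. The score is taken with respect to $\varphi$, with $\theta'$ fixed. We claim that $\mathsf K_{ij}(u)-\mathsf K(\phi_i,\theta_j;u)$ has negligible coefficients.

Consider one cumulant. If all its variables depend only on times within $L/2$ of $t$, the claim holds because the conditioned and stationary laws of that stretch differ by $O(\rho^{L/2})$.

Otherwise the variables split into two nonempty groups separated by at least $L/(2K)-3$ time steps. Under both laws the trajectory is a Markov chain whose transition probabilities are bounded below by a constant. The only exception is the deterministic last step of the conditioned chain. The two groups are thus within $Ce^{-cL}$ of independent in total variation, and both cumulants are $O(e^{-cL})$. This proves the claim.

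Consequently, \eqref{eq:exp} holds with error $2N\epsilon$ when the sum is replaced by $\mathsf H(\phi_i;\ell_i)$, where
\[
\mathsf H(\varphi;u):=\sum_{j=1}^N\mathsf K(\varphi,\theta_j;u+\ell_j)-\mathsf K(\varphi,\theta(\varphi);2u).
\]
The point is that $\mathsf H$ does not depend on $i$. It is a sum of $\tO(N)$ terms
\[
\mathsf c(\varphi)\,u^\nu\ell_j^{\nu'},\qquad|\nu|_1+|\nu'|_1\le K.
\]
Each coefficient $\mathsf c$ is periodic and bounded. For each fixed $p$ its $p$-th derivative is $O(L^p)$, because the logarithm of a path probability in the window is a sum of $2L+1$ smooth terms. Truncating the Fourier series of $\mathsf c$ at frequency $q$ therefore causes a negligible error.

\medskip

\noindent(c) \emph{Low and high orders.} Consider first the terms of $\mathsf H(\phi_i;\ell_i)$ with $|\nu|_1<r$. Truncate the Fourier series, and replace each factor $\ell_{i\lambda}$ of $\ell_i^\nu$ by $\ell_\lambda(\bar w_i)$. The result depends on $i$ only through a trigonometric polynomial of degree at most $q$ in $\phi_i$ and a polynomial of degree below $r$ in $\bar w_i$. The sum of these terms thus has the form $\sum_pV_{ip}\mu_p$, where the Laurent polynomials $\mu_p$ do not depend on $i$ and $\|\mu_p\|=\tO(N)$. Since $V$ has fewer than $N$ columns,
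\begin{equation}\label{eq:low}
\Big\|\sum_{i\in\cI}x_i\sum_pV_{ip}\mu_p\Big\|\le N^2|V^\top x|.
\end{equation}

In each term with $|\nu|_1\ge r$, replace exactly $r$ factors $\ell_{i\lambda}$ of $\ell_i^\nu$ by $\ell_\lambda(\Pi e_i)$, and apply Lemma~\ref{lem:L2}. Every other factor contributes at most $C/\sqrt n\le1$ to the $L^2$ bound. Summing over the terms and using \eqref{eq:lev}, we obtain a function $g_i$, not depending on $x$, with
\begin{equation}\label{eq:high}
\|g_i\|_{L^2(P)}^2=\tO\Big(N^2\Big(\frac D{Nn}\Big)^r\Big)=\tO(1/T_r).
\end{equation}

In both cases at most $r$ factors of a term are replaced, each by a factor of norm $O(N)$. By Lemma~\ref{lem:proj}, this costs $O(N^{r+1}\epsilon)$ per term in $\|\cdot\|_*$. Altogether,
\begin{equation}\label{eq:dec}
\Big\|\bar W_*\Big(\dot P_i-P[g_i]-P\sum_pV_{ip}\mu_p\Big)\Big\|\le N^{r+3}\epsilon .
\end{equation}

\medskip

\noindent(d) \emph{Conclusion.} Given $\omega$, the variable $f_t$ is a function of $\bar WX$ bounded by $CN^{3/2}$. Also $\E[f_t^2\mid\omega]=\E[f_tS_t\mid\omega]=\sum_ix_i\int f_t\,{\rm d}\dot P_i$. With $g=\sum_ix_ig_i(X)$, the bounds \eqref{eq:low} and \eqref{eq:dec} give
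\[
\E[f_t^2\mid\omega]\le\E[f_tg\mid\omega]+CN^{7/2}|V^\top x|+CN^{r+5}\epsilon .
\]
Since $f_tg\le(f_t^2+g^2)/2$, it follows that
\[
\E[f_t^2\mid\omega]\le\E[g^2\mid\omega]+N^4|V^\top x|+CN^{-2r-1}.
\]
The values of $\omega$ that are not good contribute a negligible amount to $\E f_t^2$, and for them we set $g_i=0$. Let $R_t$ be the Gram matrix $(\E g_ig_j)_{i,j\in\cI}$, whose trace is $\tO(N/T_r)$ by \eqref{eq:high}. Then \eqref{eq:loc} proves Proposition~\ref{prop:F} with $R=(CL/T)\sum_{t=1}^TR_t$.\qed

\subsection{From information to risk.}
We use the van Trees argument with parameter-dependent directions \cite{GL}. Expectations now include the prior. Define
\[
\Gamma=\eta I+V^\top V,\qquad Q=(I+\eta^{-1}VV^\top)^{-1}=I-V\Gamma^{-1}V^\top .
\]
The matrix $Q$ is a smooth substitute for the projection onto the kernel of $V^\top$. The singular value decomposition of $V$ shows that
\begin{equation}\label{eq:Q}
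0\preceq Q\preceq I,\qquad\tr(I-Q)\le\operatorname{rank}V=o(N),\qquad|V^\top Qe_i|\le\sqrt\eta .
\end{equation}
We will integrate by parts along the vector fields $\Xi_i(\phi)=-\sin(\phi_i)\,Qe_i$, $i\in\cI$.

\begin{lemma}\label{lem:div}
We have $\sum_{i\in\cI}\E(\dv\Xi_i)^2\le CN$.
\end{lemma}

\begin{proof}
We have $\dv\Xi_i=-Q_{ii}\cos\phi_i-\mathsf d_i\sin\phi_i$, where $\mathsf d=\sum_l(\partial_{\phi_l}Q)e_l$. It suffices to bound $\E|\mathsf d|^2$. Write $v_l'=a_l\otimes\chi'(\phi_l)$. Differentiating the inverse and using $QV=\eta V\Gamma^{-1}$ gives
\begin{equation}\label{eq:d}
\mathsf d=-Q\sum_l(v_l^\top\Gamma^{-1}v_l')\,e_l-V\Gamma^{-1}\sum_lv_l'+V\Gamma^{-1}\sum_l(v_l^\top\Gamma^{-1}v_l)\,v_l'.
\end{equation}
Let $\bar\Gamma=\E\Gamma=\Gamma_0\otimes I$. Since $|\chi|^2\le3q$ and $|\chi'|^2\le2q^3$, we obtain from \eqref{eq:lev} that
\begin{equation}\label{eq:lev2}
v_l^\top\bar\Gamma^{-1}v_l\le3qN^{-\delta/2},\qquad v_l'^\top\bar\Gamma^{-1}v_l'\le2q^3N^{-\delta/2},\qquad\sum_lv_l'v_l'^\top\preceq2q^3\bar\Gamma .
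\end{equation}

We use the matrix Chernoff bound \cite[Theorem 1.1]{Tropp} in the following form. Suppose that independent positive semidefinite $p\times p$ matrices have norm at most $\zeta$ and that their means sum to $I$. Then their sum has an eigenvalue below $1/2$ with probability at most $pe^{-1/(8\zeta)}$. Apply this to the matrices $\bar\Gamma^{-1/2}v_lv_l^\top\bar\Gamma^{-1/2}$, together with $\eta\bar\Gamma^{-1}$ split into $N$ equal parts. It shows that $\Gamma^{-1}\preceq2\bar\Gamma^{-1}$ outside an event of negligible probability. That event contributes a negligible amount to $\E|\mathsf d|^2$, because $\Gamma\succeq\eta I$ makes $|\mathsf d|$ polynomially bounded in $N$.

On the complementary event, $|V\Gamma^{-1}y|^2\le y^\top\Gamma^{-1}y\le2y^\top\bar\Gamma^{-1}y$ for every $y$. By \eqref{eq:lev2}, the first term of \eqref{eq:d} has squared norm $O(q^4N^{1-\delta})$, and the third has squared norm $O(q^5N^{1-\delta})$. The vectors $v_l'$ are independent and centred, so the second term contributes $O(q^3N^{1-\delta/2})$ in expectation. All three bounds are $O(N)$.
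\end{proof}

Let $\hat\theta$ be any estimator with finite risk, and put $\Delta_i=\mathsf e\cdot(\hat\theta_i-\theta_i)$. The data take values in a finite set that does not depend on $\phi$, and their likelihood $p_\phi$ is positive and smooth. Integration by parts on the torus gives
\[
\E\Big[\Delta_i\,\frac{\dv(p_\phi\Xi_i)}{p_\phi}\Big]=\varrho\,\E[Q_{ii}\sin^2\phi_i].
\]
By \eqref{eq:Q}, the sum of the right-hand sides over $i\in\cI$ is at least $\varrho(N/6-o(N))$. Since the score is centred,
\[
\E\Big(\frac{\dv(p_\phi\Xi_i)}{p_\phi}\Big)^2=\E(\dv\Xi_i)^2+\E\big[\Xi_i^\top\mathcal J(\phi)\Xi_i\big].
\]
Proposition~\ref{prop:F} and \eqref{eq:Q} show that
\[
\sum_{i\in\cI}\Xi_i^\top\mathcal J(\phi)\Xi_i\le T\big(\tr R+N^6\sqrt\eta+N^{1-2r}\big)=\tO(NT/T_r).
\]
By Cauchy--Schwarz and Lemma~\ref{lem:div}, we arrive at
\[
\frac1N\sum_{i\in\cI}\E\Delta_i^2\ge\frac c{1+(\log N)^C\,T/T_r}.
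\]
The worst-case risk is at least this Bayes risk. The choices $\mathsf e=(1,0)$ and $\mathsf e=(0,1)$ give the statements about the $\alpha_i$ and the $\beta_i$ separately. This proves Theorem~\ref{thm:low}.\qed

\section{Illustration of the staircase}\label{S5}

To combine the two theorems, let $d=\lfloor N^\gamma\rfloor$, where $0<\gamma<1$ and $1/\gamma$ is not an integer. Put $r=\lceil1/\gamma\rceil$, and let $\Theta$ have radius at most $\varrho_0(r,\theta^\circ)$. Minimizing over integer designs with entries bounded by $N^b$, we find, uniformly in $T\ge2$,
\[
\min_W\mathscr R(W,T)\asymp\min\Big\{1,\frac{N^{\tau(\gamma)+o(1)}}T\Big\},\qquad\tau(\gamma)=(2-\gamma)\Big\lceil\frac1\gamma\Big\rceil-2 .
\]
With $T=\lceil N^\tau\rceil$ and $N\to\infty$, consistent estimation is thus possible if $\tau>\tau(\gamma)$ and impossible if $0<\tau<\tau(\gamma)$. Table~\ref{tab} lists the first steps.

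\begin{table}[ht]
\centering
\caption{The critical exponent of the horizon for $d=N^\gamma$ pairs of series.}\label{tab}
\begin{tabular}{cccc}
\toprule
$\gamma$ & order $r$ & $\tau(\gamma)$ & range of $\tau(\gamma)$\\
\midrule
$(1/2,\,1)$ & $2$ & $2-2\gamma$ & $(0,\,1)$\\
$(1/3,\,1/2)$ & $3$ & $4-3\gamma$ & $(5/2,\,3)$\\
$(1/4,\,1/3)$ & $4$ & $6-4\gamma$ & $(14/3,\,5)$\\
\bottomrule
\end{tabular}
\end{table}

For example, on a small disc the $O(\sqrt N)$ row and column totals of a two-way table suffice as soon as $T/N\to\infty$. With $N^{0.49}$ pairs of series, by contrast, no admissible design is consistent even at $T=N^{2.5}$. If $d=N^{o(1)}$, then Theorem~\ref{thm:low} applies for every $r$, so on any disc no polynomial horizon suffices.

The lower bound holds for discs of any size, but we have shown it to be attained only on small ones. We have also not determined the power of the logarithm, or the behaviour inside the jumps, where $N^{1/r-o(1)}\le d\le CN^{1/r}$. Sparse graphs and designs that change over time are outside the scope of both theorems.

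\end{document}
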